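# On the Hardness of Learning Embedded Symmetric OBDDs from Uniform Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered binary decision diagram (OBDD, for short) for a symmetric function is easy to learn from random examples. We show that this fails once the diagram may skip variables. We assume only that learning with errors (LWE) is hard for polynomial moduli, which follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors. First, we construct a rounding function for which bounded noise can be removed from LWE samples exactly, with a polynomial modulus and any number of samples. Then, we give an explicit function $G$ such that, for a random set $S$ of variables, the values $G(\sum_{i\in S}x_i)$ at uniformly random Boolean inputs are indistinguishable from independent, nearly fair coin flips. The same holds under every product distribution of total variance at least $n^\epsilon$. Hence these OBDDs are not polynomial time learnable by any hypothesis class. Given $m=n^c$ random rows of their truth table, no efficient algorithm finds a consistent diagram with $m/(10\log m)$ nodes, although $n^{1+\epsilon}$ nodes suffice in every variable ordering. Furthermore, we prove the analogous noise-free hardness for Gaussian inputs.

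## 1 Introduction

An ordered binary decision diagram (OBDD for short) computes a Boolean function by testing variables in a fixed order and merging computations that need not be told apart. The simplest useful OBDDs are counters: they count the ones among the variables they test and decide by the total. They represent the *embedded symmetric* functions
$$f_S(x)=G\Big(\sum_{i\in S}x_i\Big),\qquad S\subseteq\{1,\dots,n\},$$
which include monotone monomials, parities and majorities, and have size $O(n^2)$ in every variable ordering.

Hirata, Shimozono and Shinohara [14] asked whether a small OBDD can be recovered from an incomplete truth table. They proved that the minimum consistent OBDD is NP-hard to approximate within $n^\epsilon$ for some $\epsilon>0$, and pointed out that this does not decide PAC-learnability. They also showed that the case $S=\{1,\dots,n\}$ above is learnable. With membership and equivalence queries, all OBDDs of a fixed ordering are learnable [12].

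Chalermsook *et al.* [8] later obtained tight inapproximability for consistent automata, including acyclic ones, and ruled out proper learning of automata unless NP=RP. Daniely and Vardi [10] proved that automata are not learnable under the uniform distribution by any hypothesis class, assuming local pseudorandom generators of polynomial stretch. Lattice assumptions give distribution-free hardness for intersections of halfspaces [17] and, in subexponential form, for juntas and decision trees [28].

For embedded symmetric functions under the uniform distribution, the known results are mostly algorithms. Blum *et al.* [3] introduced the class and showed that many of its subclasses are either strongly learnable or indistinguishable from random. Servedio [24] learned the middle bit of $\sum_{i\in S}x_i$ in polynomial time. Shpilka and Tal [25] learned every $G$ in time $n^{O(r^{0.525})}2^{O(r)}$, where $r=|S|$. Boneh *et al.* [5] conjectured that a function of this shape with period 6 is pseudorandom. To our knowledge, no hardness result for the class under the uniform distribution has been derived from a standard assumption.

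The obstacle is well known in cryptography. LWE [23] supplies noisy linear forms modulo $q$, and rounding them gives the correct label except near a jump of the rounding function [2]. A counter of polynomial size has a polynomial modulus, so a learner that requests enough examples sees wrong labels. The reductions for ordinary rounding with a polynomial modulus therefore bound the number of examples in advance [1, 4], and Newton and Richelson [20] proved a barrier for reductions that treat samples separately. For this reason, Chen *et al.* [9] had to assume the hardness of the rounded problem itself in their lower bound for one-hidden-layer networks on the uniform cube.

Other derandomizations of LWE were given by Montgomery [19] and Kim [16]. Recently, Ding *et al.* [11] constructed pseudorandom functions in $\mathrm{NC}^1$ from LWE, and Qian [22] obtained noise-free hardness for $\mathrm{TC}^0$ on uniform inputs from worst-case lattice problems. As far as we know, these constructions do not give a function of a single sum of polynomial range.

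In this paper, we show that embedded symmetric functions are not learnable under the uniform distribution, assuming only the polynomial hardness of LWE with polynomial modulus. The function $G$ is explicit and known to the learner. The result holds for all product distributions of total variance at least $n^\epsilon$. These include the smoothed distributions under which decision trees and DNF formulas are learnable [15]. It also bases the uniform-distribution lower bounds for automata [10] and one-hidden-layer networks [9] on worst-case lattice problems. Furthermore, we prove hardness for a Boolean function of one linear form of Gaussian inputs, where the lattice reductions in [26, 27] need noisy labels.

The new ingredient is unconditional. Scaling and shifting an LWE sample turns its noise $e$ into $c+\gamma e$, which lies on an arithmetic progression. We color $\mathbb Z_q$ with two colors so that every point is the center of many long monochromatic progressions. A maximum principle then shows that $c+\gamma e$ can be made *exactly* uniform on either color class. The reduction can thus choose the label first and produce an example that fits it.

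## 2 Embedded Symmetric OBDDs and LWE

We first fix the terminology and the assumption. Then we bring LWE into the form that we need.

**Definition 1.** A *binary decision diagram* is a rooted directed acyclic graph with terminals 0 and 1, in which every internal node tests a variable and has one outgoing arc for each value. Its *size* is the number of internal nodes. It is an *OBDD* if every path tests variables in strictly increasing order with respect to one fixed ordering. Its *width* is the largest number of nodes testing the same variable.

If $G$ has period $q$, then $f_S$ has an OBDD of width at most $q$ in every ordering, since it suffices to store the partial sum modulo $q$.

A *source* draws a hidden parameter once and then emits independent samples. Two sources are *indistinguishable* if every polynomial-size circuit family, given any polynomial number of samples, has negligible advantage in telling them apart. Our reductions are also circuits, so they may contain any distribution on polynomially many points. As usual, real numbers are handled to polynomial precision, at an exponentially small statistical cost. We write $N(0,v)$ for the Gaussian distribution of variance $v$. Logarithms are to base 2.

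**Definition 2.** The source $\mathrm{LWE}(k,q)$ draws a uniform $w\in\mathbb Z_q^k$ and emits
$$(a,\ \langle a,w\rangle+\xi \bmod q)\in\mathbb Z_q^k\times\mathbb R/q\mathbb Z,$$
where $a$ is uniform and $\xi\sim N(0,k)$. The *LWE assumption* says that this source is indistinguishable from the uniform source for every sequence of primes $q=q(k)$ with $k\le q\le k^{O(1)}$.

A distinguisher for $\mathrm{LWE}(k,q)$ yields polynomial-size quantum circuits that approximate the problems GapSVP and SIVP on all $k$-dimensional lattices within $\tilde O(q\sqrt k)$ [21, 23]. Thus the assumption follows from the worst-case quantum hardness of either problem for polynomial factors.

We need secrets with entries $\pm1$. Their hardness is due to Brakerski *et al.* [7] and Micciancio [18]. We include a proof of a convenient version, using a splitting of Gaussian noise as in [6].

**Lemma 1.** Make the LWE assumption. Let $q$ be as in Definition 2, and let $d=k^2$. There is a distribution $\chi$ on the integers in $[-2k^2,2k^2]$ such that the following source is indistinguishable from the uniform source on $\mathbb Z_q^{d+1}$: draw a uniform $s\in\{\pm1\}^d$, and emit $(a,\langle a,s\rangle+e)$, where $a\in\mathbb Z_q^d$ is uniform and $e\sim\chi$ is independent.

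**Proof.** Let $m$ be the number of samples. Take uniform matrices $C\in\mathbb Z_q^{m\times k}$ and $V\in\mathbb Z_q^{k\times d}$. Let $Z\in\mathbb R^{m\times d}$ have independent $N(0,2k)$ entries, and let $\xi\in\mathbb R^m$ have independent $N(0,2kd)$ entries. Consider
$$W=(CV+Z,\ CVs+\xi)\bmod q.$$

The maps $s\mapsto Vs$ form a universal hash family. By the leftover hash lemma [13], $(V,Vs)$ is within statistical distance $\sqrt{q^k/2^d}=2^{-\Omega(k^2)}$ of uniform. Once $Vs$ is replaced by a uniform vector, the columns of $W$ are LWE instances with the common matrix $C$, independent secrets and noise variance at least $k$. Replacing them one at a time shows that $W$ is indistinguishable from uniform.

Next put $h=\xi-Zs$ and $Y=CV+Z$, so that $W=(Y,Ys+h)\bmod q$. For every $s$, the entries of $h$ are independent $N(0,4kd)$ variables. Given $s$ and $h$, the rows of $Z$ are independent Gaussian vectors with covariance
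$$2kI-(k/d)\,ss^{T}\succeq kI .$$
Hence we may write $Z=Z_0+Z_1$, where $Z_0$ has independent $N(0,k)$ entries and is independent of $(s,h,Z_1)$. Replace the columns of $CV+Z_0$ one at a time by uniform columns. This shows that $W$ is indistinguishable from $(U,Us+h)$, where $U$ is uniform on $(\mathbb R/q\mathbb Z)^{m\times d}$. Therefore $(U,Us+h)$ is indistinguishable from uniform.

Finally, round all entries to the nearest integer. A row $u$ of $U$ becomes a uniform $a\in\mathbb Z_q^d$, and $u-a$ is uniform on $[-\frac12,\frac12)^d$ and independent of $a$. The last entry of row $i$ becomes $\langle a,s\rangle+e$, where $e$ is the integer nearest to $\langle u-a,s\rangle+h_i$. By symmetry, the law of $e$ does not depend on $s$. We have $|e|\le2k^2$ unless $|h_i|>k^2$, which has probability at most $2\exp(-k/8)$. Let $\chi$ be the law of $e$ conditioned on $|e|\le 2k^2$. □

## 3 Removing the Noise Exactly

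We look for a set $F\subseteq\mathbb Z_q$ such that both $F$ and its complement are covered evenly by progressions lying inside them. Ordinary rounding is a poor choice, since the endpoint $0$ of $\{0,\dots,(q-1)/2\}$ is not the center of any nontrivial progression in that interval. We instead use a region of a torus whose boundary is a saddle everywhere, and wind the circle through this torus.

**Definition 3.** Let
$$H(\theta_1,\theta_2,\theta_3)=\cos\theta_1+\cos\theta_2+\cos\theta_3+\sin(\theta_1+\theta_2+\theta_3),$$
$$\Psi(y_1,\dots,y_{150})=\sum_{b=1}^{50}H(y_{3b-2},y_{3b-1},y_{3b}).$$
For an odd integer $L\ge3$, put $B=L^3$, $K=B^{150}=L^{450}$ and
$$P_L(t)=\Psi(2\pi t,\,2\pi Bt,\,\dots,\,2\pi B^{149}t).$$
We define $g_L(t)=1$ if $P_L(t)>0$, and $g_L(t)=0$ otherwise.

The function $P_L$ is a nonzero trigonometric polynomial of period 1 and degree at most $3B^{149}$. So it has at most $K$ zeros in a period. All its frequencies are odd, which gives $P_L(t+\frac12)=-P_L(t)$. Thus $g_L$ equals 1 on at most $K$ open arcs of $\mathbb R/\mathbb Z$, of total length $\frac12$. For a prime $q$, the fraction $\rho_q$ of residues $z\in\mathbb Z_q$ with $g_L(z/q)=1$ therefore satisfies
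$$|\rho_q-\tfrac12|\le K/q. \tag{1}$$

**Lemma 2.** There is a constant $L_0$ with the following property. For every odd $L\ge L_0$ and every real $t$, there is an interval $J\subseteq[0,1)$ of length $1/K$ such that $g_L(t+j\alpha)=g_L(t)$ for all $\alpha\in J$ and all integers $|j|\le L$.

**Proof.** Put $y=(2\pi B^{i-1}t)_{i=1}^{150}$. Let $\sigma=1$ if $g_L(t)=1$, and $\sigma=-1$ otherwise. Then $\sigma\Psi(y)\ge0$. We first find $v\in\mathbb R^{150}$ such that
$$\sigma\Psi(y+jv)\ge\kappa j^2/L^2\qquad(|j|\le L), \tag{2}$$
where $0<\kappa\le1$ is an absolute constant. If $\sigma\Psi(y)\ge1$, then $v=0$ will do. So suppose that $0\le\sigma\Psi(y)<1$.

Consider one triple of coordinates, and let $\tau_1,\dots,\tau_4$ be the four summands of $H$ there. Some $|\tau_i|$ is at least $\sin(\pi/8)>3/8$. Indeed, if the three cosines are smaller in absolute value, then each $\theta_i$ is within $\pi/8$ of an odd multiple of $\pi/2$. Their sum is then within $3\pi/8$ of such a multiple, so $|\tau_4|\ge\cos(3\pi/8)=\sin(\pi/8)$.

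The second derivatives of $\sigma H$ in the four directions
$$(3,-1,-1),\quad(-1,3,-1),\quad(-1,-1,3),\quad(1,1,1)$$
are $D_i=-\sigma(8\tau_i+H)$ for $i=1,\dots,4$. Hence $|D_i|\le12$ and $\sum_iD_i=-12\sigma H$. Moreover,
$$-8\sigma\tau_i=\tfrac{11}{12}D_i-\tfrac1{12}\sum_{l\ne i}D_l ,$$
which gives $\sum_i|D_i|\ge8\max_i|\tau_i|\ge3$.

The 50 triples give 200 such numbers. Their sum is at least $-12$, and their absolute values sum to at least 150. So the positive ones sum to at least 69. If at most one triple had some $D_i\ge1/10$, this sum would be at most $48+196/10<69$.

We thus obtain directions $u'$ and $u''$, supported on different triples, in which $\sigma\Psi$ has second derivative at least $1/10$. Their mixed derivative is zero. Choose $\lambda',\lambda''$ with $\lambda'^2+\lambda''^2=1$ so that $u=\lambda'u'+\lambda''u''$ is orthogonal to $\nabla\Psi(y)$. In the direction $u$, the first derivative of $\sigma\Psi$ is zero and the second is at least $1/10$.

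Since $\|u\|\le\sqrt{11}$ and the third derivatives of $\Psi$ are bounded, Taylor's theorem gives an absolute constant $0<\eta\le1$ such that
$$\sigma\Psi(y+zu)\ge z^2/40\qquad(|z|\le\eta).$$
Now $v=\eta u/L$ satisfies (2) with $\kappa=\eta^2/40$.

Let $n_i$ be the first base-$B$ digit of the fractional part of $v_i/2\pi$. Let $J$ be the set of $\alpha\in[0,1)$ whose first 150 base-$B$ digits are $n_1,\dots,n_{150}$. This is an interval of length $1/K$. For $\alpha\in J$, the angle $2\pi B^{i-1}\alpha$ is within $2\pi/B$ of $v_i$ modulo $2\pi$. The gradient of $\Psi$ is bounded, so (2) yields
$$\sigma P_L(t+j\alpha)\ge\kappa j^2/L^2-O(|j|/L^3)>0$$
for $0<|j|\le L$, once $L$ exceeds an absolute constant. The case $j=0$ is trivial. □

Lemma 2 says that every point can be covered. The next theorem shows that all points can be covered with exactly the same weight, for any bounded noise.

**Theorem 1.** Let $L\ge L_0$ be odd, let $q\ge L^{1000}$ be prime, and let $e$ be any integer random variable with $|e|<L/2$. For $\ell\in\{0,1\}$, let $F_\ell=\{z\in\mathbb Z_q\mid g_L(z/q)=\ell\}$. Then there is a distribution $\mu_\ell$ on $\mathbb Z_q\times(\mathbb Z_q\setminus\{0\})$ such that $c+\gamma e$ is exactly uniform on $F_\ell$ when $(c,\gamma)\sim\mu_\ell$ is independent of $e$.

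**Proof.** Write $F=F_\ell$. By (1), $F$ is neither empty nor all of $\mathbb Z_q$. A shift of $e$ can be absorbed into $c$. After subtracting a most likely value of $e$, we may therefore assume that $|e|\le L$ and $\Pr[e=0]\ge1/L$.

Call $(c,\gamma)$ *admissible* if $\gamma\ne0$ and $c+i\gamma\in F$ for all $|i|\le L$. We show that the uniform distribution on $F$ is a convex combination of the laws of $c+\gamma e$ for admissible pairs.

Suppose that it is not. By the separating hyperplane theorem, there are $\varphi:F\to\mathbb R$ and $\lambda\in\mathbb R$ such that $\mathbb E\,\varphi(c+\gamma e)\ge\lambda$ for all admissible pairs, while the mean of $\varphi$ on $F$ is less than $\lambda$. Let $\varphi$ attain its minimum at $t$. Then $\varphi(t)<\lambda$, and $\psi=(\varphi-\varphi(t))/(\lambda-\varphi(t))$ satisfies
$$\psi\ge0,\qquad\psi(t)=0,\qquad\sum_{z\in F}\psi(z)<|F|, \tag{3}$$
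$$\mathbb E\,\psi(c+\gamma e)\ge1\quad\text{for every admissible }(c,\gamma). \tag{4}$$

Apply Lemma 2 at the point $t/q$, and put $A=\{\alpha\in\{1,\dots,q-1\}\mid\alpha/q\in J\}$. The pair $(t,\alpha)$ is admissible for every $\alpha\in A$. The set $A$ is a *run*, that is, a set of cyclically consecutive residues, and
$$|A|\ge q/K-2\ge4L^3K.$$
We claim that
$$\sum_{\alpha\in A}\psi(t+j\alpha)\le(1+1/L)\,|A|\qquad(0<|j|\le L). \tag{5}$$

Fix $j$, and let $E=\{\alpha\in\mathbb Z_q\mid t+j\alpha\in F\}$. Then $A\subseteq E$, and $\alpha\mapsto t+j\alpha$ is a bijection from $E$ to $F$.

The function $\alpha\mapsto P_L((t+j\alpha)/q)$ has at most $LK$ zeros on $\mathbb R/q\mathbb Z$. If exactly one of $\alpha$ and $\alpha+1$ belongs to $E$, then $[\alpha,\alpha+1]$ contains a zero. This happens for at most $2LK$ residues $\alpha$, so $E$ is a union of at most $LK$ runs. Hence $X=E\setminus A$ is a union of at most $LK+1\le2LK$ runs.

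Let $X^\circ$ be the set of $\alpha$ such that $\alpha+i\in X$ for all $|i|\le L$. Each run loses at most $2L$ points, so $|X^\circ|\ge|X|-4L^2K$. For $\alpha\in X^\circ$, the pair $(t+j\alpha,j)$ is admissible. By (4), and because $\psi\ge0$ and $X^\circ+e\subseteq X$,
$$|X^\circ|\le\mathbb E\sum_{\alpha\in X^\circ}\psi(t+j(\alpha+e))\le\sum_{\alpha\in X}\psi(t+j\alpha).$$
By (3), the sum of $\psi(t+j\alpha)$ over all of $E$ is less than $|E|$. Subtracting, we get
$$\sum_{\alpha\in A}\psi(t+j\alpha)<|E|-|X^\circ|\le|A|+4L^2K\le(1+1/L)|A|.$$
This proves (5).

Finally, average (4) over the pairs $(t,\alpha)$ with $\alpha\in A$. Since $\psi(t)=0$, we obtain
$$1\le\sum_{j\ne0}\Pr[e=j]\cdot\frac1{|A|}\sum_{\alpha\in A}\psi(t+j\alpha)\le\Big(1-\frac1L\Big)\Big(1+\frac1L\Big)<1,$$
a contradiction. □

## 4 An Unlearnable Subclass of OBDDs

In this section, we turn Theorem 1 into lower bounds for learning. Throughout, $d=k^2$, $L=4k^2+1$ and $I=\{0,\dots,d\}\times\{\pm1\}$. For $s\in\{\pm1\}^d$ and $y\in\mathbb Z_q^I$, we put $s_0=1$ and
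$$T_s(y)=\sum_{i=0}^d y_{i,s_i}\in\mathbb Z_q.$$

**Lemma 3.** Make the LWE assumption, and let $q$ be a prime with $L^{1000}\le q\le k^{O(1)}$. The following two sources, in which $y\in\mathbb Z_q^I$ is uniform, are indistinguishable:

(i) Draw a uniform $s\in\{\pm1\}^d$, and emit $(y,\ g_L(T_s(y)/q))$.

(ii) Emit $(y,\ell)$, where $\ell$ is an independent bit with $\Pr[\ell=1]=\rho_q$.

**Proof.** Let $\mu_0,\mu_1$ be given by Theorem 1 for the noise $\chi$ of Lemma 1. We transform each sample $(a,b)\in\mathbb Z_q^d\times\mathbb Z_q$ separately. Draw a bit $\ell$ with $\Pr[\ell=1]=\rho_q$, a pair $(c,\gamma)\sim\mu_\ell$, and uniform $r_0,\dots,r_d\in\mathbb Z_q$. Output $(y,\ell)$, where
$$y_{i,\pm1}=r_i\mp\gamma a_i\quad(1\le i\le d),\qquad y_{0,-1}=r_0,\qquad y_{0,1}=c+\gamma b-\sum_{i=1}^dr_i .$$
Since $q$ is odd and $\gamma\ne0$, the map $(a,b,r)\mapsto y$ is a bijection. If $(a,b)$ is uniform, then $y$ is uniform and independent of $\ell$. This is source (ii).

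Now let $b=\langle a,s\rangle+e$ with $e\sim\chi$. Then
$$T_s(y)=c+\gamma b-\gamma\langle a,s\rangle=c+\gamma e.$$
Given $\ell$, this is uniform on $F_\ell$. As $\ell$ is drawn with probability $|F_\ell|/q$, the residue $T_s(y)$ is uniform on $\mathbb Z_q$, and $\ell=g_L(T_s(y)/q)$ always holds. The coordinates of $y$ other than $y_{0,1}$ are jointly uniform and independent of $(\ell,c,\gamma,e)$, and hence of $T_s(y)$. So $y$ is uniform, and we obtain exactly source (i). The statement now follows from Lemma 1. □

We can now prove the main theorem. Fix $0<\epsilon<1$. For $n$ variables, let $k=\lfloor n^{\epsilon/5000}\rfloor$, and let $q$ be the least prime that is at least $L^{1000}$. Then $q=\Theta(k^{2000})=\Theta(n^{2\epsilon/5})$. Define
$$f_S(x)=g_L\Big(\frac1q\sum_{i\in S}x_i\Big).$$
This function is embedded symmetric. For large $n$, it has an OBDD of width at most $q\le n^\epsilon$ in every ordering. By (1), $|\rho_q-\frac12|\le q^{-1/2}$.

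**Theorem 2.** Make the LWE assumption. For each large $n$, let $\mathcal D$ be a product distribution on $\{0,1\}^n$ whose means $p_i$ satisfy $\sum_ip_i(1-p_i)\ge n^\epsilon$, for example the uniform distribution. The following two sources, in which $x\sim\mathcal D$, are indistinguishable:

(i) Draw a uniform subset $S\subseteq\{1,\dots,n\}$, and emit $(x,f_S(x))$.

(ii) Emit $(x,\ell)$, where $\ell$ is an independent bit with $\Pr[\ell=1]=\rho_q$.

**Proof.** We reduce from Lemma 3. Since $n$ and $k$ are polynomially related, a circuit for dimension $k$ may contain a value of $n$ at which a given distinguisher succeeds, together with $\mathcal D$.

Assign each variable, independently and uniformly, to one of $2d+2$ *blocks* indexed by $I$. The same assignment is used for all samples. Let $S$ be the union of the blocks $(i,s_i)$ for $0\le i\le d$. These are exactly half of the blocks, so $S$ is a uniform subset for every fixed $s$. The reduction does not need to know $S$.

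The sum of $p_i(1-p_i)$ over a block has expectation at least $n^\epsilon/(2d+2)$, which exceeds $2kq^2$ for large $k$. By the Chernoff bound, all these sums are at least $kq^2$, except with probability $2^{-\Omega(k)}$. Fix such an assignment.

For $0<r<q$ and $\omega=\exp(2\pi\sqrt{-1}\,r/q)$, we have
$$|\mathbb E\,\omega^{x_i}|^2=1-4p_i(1-p_i)\sin^2(\pi r/q)\le\exp\big(-16p_i(1-p_i)/q^2\big).$$
Thus, under $\mathcal D$, every nontrivial Fourier coefficient of a block sum modulo $q$ has absolute value at most $\exp(-8k)$. Each residue consequently has probability within $\exp(-8k)$ of $1/q$. The blocks are independent, so the vector of block sums has full support and is within statistical distance $2^{-\Omega(k)}$ of uniform on $\mathbb Z_q^I$.

Given a sample $(y,\ell)$ of Lemma 3, draw $x$ from $\mathcal D$ conditioned on its vector of block sums modulo $q$ being $y$, and output $(x,\ell)$. This takes polynomial time, by dynamic programming over the partial sums in each block. Since $y$ is uniform, the law of $x$ is within $2^{-\Omega(k)}$ of $\mathcal D$.

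In case (i) of Lemma 3, we have $\sum_{i\in S}x_i\equiv T_s(y)\pmod q$, and hence $\ell=f_S(x)$. In case (ii), $\ell$ is independent of $x$. For $m$ samples, the output is therefore within $m2^{-\Omega(k)}$ of the corresponding source of the theorem. □

We turn to the consequences. A learner may output any hypothesis that can be evaluated in polynomial time.

**Corollary 1.** Under the hypotheses of Theorem 2, no polynomial time algorithm, given examples of $f_S$ drawn from $\mathcal D$ for a uniform $S$, finds a hypothesis of error at most $\frac12-2q^{-1/2}$ with non-negligible probability. In particular, embedded symmetric functions are not polynomial time PAC-learnable under the uniform distribution.

**Proof.** Run the learner within its time bound, and test its hypothesis on $nq$ fresh samples. Accept if the observed error is at most $\frac12-\frac32q^{-1/2}$. For source (ii), every hypothesis has error at least $\frac12-q^{-1/2}$, so Hoeffding's inequality bounds the acceptance probability by $\exp(-n/2)$. For source (i), a successful hypothesis is accepted with probability at least $1-\exp(-n/2)$. This contradicts Theorem 2. □

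On $\{0,1\}^n$, the function $f_S$ is computed by a finite automaton with $O(nq)$ states. It is also a linear combination of $O(n)$ threshold or ReLU units applied to $\sum_{i\in S}x_i$. So Corollary 1 applies to automata and to one-hidden-layer networks.

For OBDDs and automata, the small bias can be removed. The exclusive or of $f_S$ on $n$ disjoint groups of variables has an OBDD of width at most $2q$, and by Theorem 2 its labels are indistinguishable from fair coins.

Next we consider the minimum consistent OBDD problem. Any $m$ rows of a truth table are consistent with an ordered decision tree of size at most $m-1$. This trivial solution is nearly the best that can be found efficiently, even when the rows are random.

**Corollary 2.** Make the LWE assumption, and let $m=n^c$ for a fixed integer $c\ge2$. Label $m$ uniform inputs by $f_S$ for a uniform $S$. For large $n$, every ordering admits a consistent OBDD of size at most $n^{1+\epsilon}$. However, no polynomial time algorithm finds, with non-negligible probability, a consistent binary decision diagram of size at most $m/(10\log m)$, ordered or not.

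**Proof.** The first statement follows from the width bound. Let $z=\lfloor m/(10\log m)\rfloor$. The diagrams of size at most $z$ compute at most
$$(z+2)\big(n(z+2)^2\big)^z\le m^{3z+1}\le m2^{0.3m}$$
functions. For source (ii) of Theorem 2 and large $n$, each of them is consistent with all labels with probability at most $0.6^m<2^{-0.7m}$. So a consistent diagram of this size exists only with negligible probability. Checking the output of the algorithm would therefore distinguish the two sources. □

A quantitative assumption gives hardness with few relevant variables.

**Corollary 3.** Let $q(k)$ be the least prime that is at least $(4k^2+1)^{1000}$. Suppose that, for some $0<\beta<1$ and all large $k$, circuits of size $2^{k^\beta}$ distinguish $\mathrm{LWE}(k,q)$ from uniform with advantage at most $2^{-k^\beta}$. Then there is a constant $C$ such that symmetric functions of at most $(\log N)^C$ out of $N$ Boolean variables are not learnable to error $1/4$ in time $N^{O(1)}$ under the uniform distribution.

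**Proof.** The proof of Lemma 1 replaces $2d+1$ columns, and all other steps are statistical. Hence a distinguisher of size $M$ and advantage $\delta$ in Theorem 2 gives one for $\mathrm{LWE}(k,q)$ of size $(Mn)^{O(1)}$ and advantage at least $(\delta-M2^{-\Omega(k)})/(2d+1)$.

Take $\epsilon=\frac12$, $k=\lceil(\log N)^{2/\beta}\rceil$ and $n=k^{10000}$, and pad each example with $N-n$ uniform bits. As in Corollary 1, a learner gives a distinguisher of constant advantage and size $N^{O(1)}=2^{O(k^{\beta/2})}$. This contradicts the supposition. □

Theorem 1 uses the same rounding function for all large primes. This allows us to pass to continuous inputs.

**Theorem 3.** Make the LWE assumption, and let $k$ and $L$ depend on $n$ as in Theorem 2. For a uniform subset $S$ and standard Gaussian inputs $x\in\mathbb R^n$, the source $(x,\ g_L(\sum_{i\in S}x_i))$ is indistinguishable from the source whose labels are independent fair coins.

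**Proof.** Suppose that a distinguisher uses $m=n^{O(1)}$ samples and has advantage at least $1/m$ for infinitely many $n$. Apply Lemma 3 with a polynomially bounded prime
$$Q\ge\max\{L^{1000},\ 4m^2K(d+3)\}.$$
Form blocks and the set $S$ as in the proof of Theorem 2. Except with probability $2^{-\Omega(k)}$, every block has at least $k$ variables.

Given $(y,\ell)$, draw independent uniform numbers $u_\iota\in[0,1)$ for $\iota\in I$. Draw the variables of block $\iota$ as a standard Gaussian vector conditioned on its sum being $(y_\iota+u_\iota)/Q$ modulo 1. To do so, first draw the sum from this coset of $\mathbb Z$ with Gaussian weights, and then draw the vector given its sum. Output $(x,\ell)$.

The prescribed sums are independent and uniform modulo 1. The distribution $N(0,b)$ modulo 1 has Fourier coefficients $\exp(-2\pi^2br^2)$, so it is within $2^{-\Omega(k)}$ of uniform when $b\ge k$. Hence $x$ is within $2^{-\Omega(k)}$ of a standard Gaussian vector.

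In case (i) of Lemma 3, $\sum_{i\in S}x_i$ lies modulo 1 in the interval $[T_s(y)/Q,\ (T_s(y)+d+1)/Q]$. The label is correct unless this interval contains a zero of $P_L$, which has probability at most $K(d+2)/Q$. In case (ii), the label is independent of $x$ and is within $K/Q$ of a fair coin, by (1).

Over $m$ samples, the total loss of advantage is at most $mK(d+3)/Q+m2^{-\Omega(k)}\le1/(2m)$. This contradicts Lemma 3. □

Outside an event of negligible probability, $|\sum_{i\in S}x_i|\le n$. On this range, the target of Theorem 3 agrees almost everywhere with a linear combination of $O(nK)$ threshold units that share one weight vector. Thus one-hidden-layer threshold networks are not weakly learnable from noise-free Gaussian examples.

## 5 Conclusion

We have shown that, under the LWE assumption, OBDDs are not learnable from uniform examples even when they only count the ones in a subset of the variables. The usual sources of difficulty are absent here. Every ordering is good, the labels contain no noise, and the learner knows the symmetric function. Only the set of tested variables is hidden. If this set is given, the algorithm of Hirata, Shimozono and Shinohara [14] learns the function with at most $n+1$ equivalence queries.

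The reduction is exact at the step where rounding usually fails, so one polynomial modulus serves for all polynomial numbers of Boolean examples. Theorem 1 uses only that $g_L$ has few jumps and satisfies Lemma 2, and its proof applies to any rounding function with these two properties. Our exponents are large, and we have made no attempt to reduce them.

Finally, we note two limits of these results. They do not show that ordinary rounding with a polynomial modulus is as hard as LWE, because Lemma 2 fails at the endpoints of an interval. They also do not decide whether symmetric functions of $O(\log n)$ relevant variables are polynomial time learnable under the uniform distribution, since Corollary 3 needs a higher power of the logarithm.
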